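# Counting Pareto Optima with Cubes

Claude

*Autonomous unpublished manuscript*

## A Short Proof of Fleischer's Hypervolume Theorem

**Abstract.** This article gives a short proof of Fleischer's theorem on the maximizers of the hypervolume. Consider a finite multi-objective minimization problem with $p$ distinct Pareto optimal objective vectors, all strictly below the reference point in every coordinate. The theorem says that a list of $m<p$ feasible points with maximum hypervolume consists of distinct Pareto optima, and that a list of $m\ge p$ points has maximum hypervolume exactly when it contains them all. One construction, using no auxiliary lemmas and no exchange argument, treats every $m$. It also shows that each Pareto optimum by which a list falls short of $\min(m,p)$ costs it the volume of a fixed cube.

## 1 Introduction

This article concerns the link between Pareto optimality and the hypervolume, the set measure of Zitzler and Thiele [1]. Fleischer [2, Theorem 1] described the lists of feasible points that maximize this measure in a finite problem. His result is now usually regarded as a consequence of strict monotonicity under set dominance. After recalling that property, Guerreiro *et al.* write:

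> This implies that this indicator is maximal for the Pareto front [...] [3, Section 2.4].

The full theorem says more, since it also covers lists too short to hold the whole front. The proof given here rests on two observations. Every Pareto optimum owns a small cube that no other feasible point covers. Also, every list is weakly dominated by a set of exactly $\min(m,p)$ Pareto optima. Arguing this way has three benefits:

1. short lists, long lists, repeated entries and dominated entries are all handled by the same comparison;
2. the only facts needed about measure are monotonicity, finite additivity and the volume of a cube;
3. the comparison gives an explicit lower bound on the volume that a deficient list loses.

Section 2 reviews the earlier arguments, and Section 3 fixes notation. Section 4 states the theorem, Section 5 checks that nothing in the original statement has been given up, and Section 6 concludes. The complete proof is the three paragraphs of Appendix A.

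## 2 Background

### 2.1 The Original Proof

Fleischer prepares his theorem with four lemmas and three corollaries. For $m\ge p$ he exchanges one entry of a deficient list for a missing Pareto optimum. The calculation depends on whether the entry is repeated or dominated and, if it is dominated, on whether a Pareto optimum dominating it is already in the list. The case $m<p$ is left to the reader.

The idea that a non-dominated point covers a small box on its own is his [2, Lemma 3]. The cubes below are a uniform version of those boxes, and their required property is proved afresh.

### 2.2 Proofs by Pareto Compliance

The shortest earlier route I know uses *strict Pareto compliance*: if a set $B$ weakly dominates a set $A$, but not conversely, then $B$ has the larger hypervolume, provided the reference point is strictly worse than the points concerned. See Zitzler *et al.* [4, 5], and Wittmann and Boehmer [6] for a recent axiomatic treatment. This route has three steps:

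1. Show that dominance gives inclusion of the dominated regions.
2. Show that a proper inclusion leaves a difference of positive measure, by finding a neighborhood that misses the smaller region. Emmerich [7, Theorem 3.4] gives a recent instance of this argument, for a related indicator.
3. Determine which lists cannot be improved. For $m\ge p$ one compares with the whole front. For $m<p$ one improves a list that has a repeated or a dominated entry.

The last step belongs to the theory of bounded archives, developed by Knowles and Corne [8] and López-Ibáñez *et al.* [9] and surveyed in [10].

The present proof keeps the first step. It replaces the second by one coordinate inequality, needed only at Pareto optima, and the third by a single choice of comparison set. For $m\ge p$ alone, the compliance argument is also brief. The saving is that an argument of about that length now gives the whole theorem, together with a quantitative bound. The ingredients are classical, and only their arrangement is offered as new.

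## 3 Mathematical Preliminaries and Definitions

Let $S\subset\mathbb R^n$ be the finite, nonempty set of feasible objective vectors, with every objective to be minimized. Write $a\le b$ when $a_i\le b_i$ for all $i$.

**Definition 1.** *A point $q\in S$ is* **Pareto optimal** *if $s\in S$ and $s\le q$ imply $s=q$. The set of these points is $P$, and $p=|P|$.*

**Definition 2.** *Fix a reference point $M\in\mathbb R^n$. For $a\in S$ and $A\subseteq S$, put*
$$D_a=\{z\in\mathbb R^n: a\le z\le M\},\qquad D_A=\bigcup_{a\in A}D_a .$$
*The* **hypervolume** *of a list $(a^1,\dots,a^m)\in S^m$ is $F=\mu(D_A)$, where $A$ is the set of its entries and $\mu$ is Lebesgue measure. The maximum of $F$ over $S^m$ is $F^*$.*

## 4 The Hypervolume and Its Maximizers

Cases 1 and 2 below are Fleischer's theorem, and inequality (1) is the quantitative form from which they will be read off.

**Theorem 1.** *Let $S$ be finite and nonempty, and suppose that $q_i<M_i$ for all $q\in P$ and all $i$. Let $\delta$ be the least positive number of the form $a_i-b_i$ with $a,b\in S\cup\{M\}$ and $1\le i\le n$. Let $m\ge1$ and $k=\min(m,p)$. Then every list in $S^m$, with set of entries $A$, satisfies*
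$$F^*-F\ \ge\ \delta^n\,\bigl(k-|A\cap P|\bigr). \tag{1}$$
*Moreover:*

**Case 1** $(m<p)$**:** *If $F=F^*$, then the $m$ entries are Pareto optimal and pairwise distinct.*

**Case 2** $(m\ge p)$**:** *$F=F^*$ if and only if all $p$ Pareto optima occur among the entries.*

*Proof.* See A.1.

For example, take $S=\{(0,2),(1,1),(2,0),(2,2)\}$, $M=(3,3)$ and $m=3$. Then $\delta=1$, $p=3$ and $F^*=6$. The list $(1,1),(1,1),(2,2)$ has one repeated entry and one dominated entry, and its hypervolume is $4$. It misses exactly the two unit squares whose lower corners are $(0,2)$ and $(2,0)$. Equality therefore holds in (1), so the factor $\delta^n$ cannot be increased in general.

## 5 Checking the Hypotheses

### 5.1 Conventions

The setting of Section 3 covers that of [2].

- A maximized objective becomes a minimized one when it and its bound are negated.
- Fleischer deletes the corner $a$ from $D_a$, which changes no volume.
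- His arguments are decision vectors, but $F$ depends only on their images in $S$. The number $p$ must count distinct objective vectors, since his Case 2 asks for $p$ distinct ones.
- The theorem also holds if lists may not repeat a decision vector, or may not repeat an objective vector, provided such lists exist. The proof needs only that any set of at most $m$ points of $S$ can be completed to an admissible list, and unused points will do this.

### 5.2 The Reference Point

Fleischer calls the $M_i$ upper bounds, and he uses their strictness when he asserts that his boxes have positive side lengths [2, Corollary to Lemma 3]. Theorem 1 requires strictness only at the Pareto optima.

This much is necessary whenever $|S|\ge2$. Suppose that $q_i\ge M_i$ for some $q\in P$ and some $i$, so that $\mu(D_q)=0$. List the points of $P$, and replace $q$ by any other point of $S$. The resulting list of length $p$ still has hypervolume $\mu(D_P)=\mu(D_S)$, yet it omits $q$. Thus Case 2 fails.

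## 6 Future Research and Conclusion

For a finite problem whose Pareto optima lie strictly below the reference point, Fleischer's theorem comes down to counting disjoint cubes. The count also applies to lists that are only nearly optimal. By (1), any list with $F>F^*-\delta^n$ already contains $\min(m,p)$ distinct Pareto optima. If the objective values and bounds are integers, then $\delta\ge1$, so $F^*-F$ bounds the number of optima by which the list falls short. Whether this gap gives useful stopping rules for hypervolume-based metaheuristics is left for future work.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

*Proof.* For $q\in P$, the cube $C_q=\prod_i[q_i,q_i+\delta)$ lies in $D_q$, because $q_i+\delta\le M_i$. It meets no other box $D_s$ with $s\in S$. Indeed, if $s\le z\in C_q$, then $s_i<q_i+\delta$ for all $i$, so $s\le q$ by the choice of $\delta$, and hence $s=q$.

Below each $a\in A$ choose a point of $P$, for instance a point $s\le a$ of $S$ with least coordinate sum. This selects at most $k$ points. Extend them to a set $B\subseteq P$ of exactly $k$ points. Then $D_B$ contains $D_A$ and the cubes $C_q$ for $q\in B\setminus A$, and these sets are pairwise disjoint by the first paragraph. Since $|B|\le m$,
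$$F^*\ \ge\ \mu(D_B)\ \ge\ F+\delta^n|B\setminus A|\ \ge\ F+\delta^n\bigl(k-|A\cap P|\bigr),$$
which is (1).

If $F=F^*$, then (1) shows that the $m$ entries include at least $k=\min(m,p)$ distinct Pareto optima. This is Case 1 and the "only if" part of Case 2. Conversely, suppose $P\subseteq A$. Every point of $S$ has a point of $P$ below it, so $D_A=D_S$, and no list covers more. ∎
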